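# The global price of local adaptivity in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block thresholding was proposed as a way to estimate a density at the optimal pointwise and integrated rates at once. We determine how far this property can be extended, by any method, for densities on the torus with a known upper bound. Local adaptivity is taken to mean that the pointwise risk is within a factor $H$ of the usual ideal-window bound. We give an explicit functional that bounds from below the integrated risk of every such estimator, at each density bounded away from zero and from the upper bound. Conversely, any estimator can be made locally adaptive at the cost of adding this functional and $1/n$ to its risk, up to constant factors in the risk, in $H$ and in the sample size. Over balls with weighted summable Fourier coefficients, the best integrated risk has exact order $n^{-2\alpha/(2\alpha+d)}/(H\log n)$, for $H$ between a constant and a small power of $n$. For bounded $H$ this exceeds the minimax risk by a power of $n$. In dimension one, a polynomial loss occurs at a single fixed density under the local Hölder requirement of Chicken and Cai alone.

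*AMS subject classification:* primary 62G07; secondary 62G20

*Keywords:* Adaptive estimation; Block thresholding; Density estimation; Ideal window; Lower bound

## 1. Introduction

Let $\hat f$ estimate a density $f$ from $n$ independent observations. Its global and local risks are
$$R(\hat f,f)=E_f\|\hat f-f\|_2^2,\qquad R_x(\hat f,f)=E_f(\hat f(x)-f(x))^2 .$$
When the smoothness is unknown, the local risk must carry a logarithmic factor (Lepski [11], Brown and Low [2]). The global risk often need not. It is natural to ask for one estimator that is optimal in both senses.

Hall et al. [10] showed that block thresholding attains the global rate $n^{-2s/(2s+1)}$ over Besov balls, even after the addition of irregular perturbations. Following the regression results of Cai [3], Chicken and Cai [6] shortened the blocks to length $\log n$. Their Theorem 1 retains the global rate over a perturbed class, and their Theorem 3 gives the rate $(\log n/n)^{2s/(2s+1)}$ over local Hölder classes. Their Theorem 4 shows that longer blocks lose the local rate. These results leave open which other perturbations, and more generally which classes, allow both kinds of optimality when any estimator may be used.

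This paper answers the question for arbitrary classes of densities bounded above and below, with local adaptivity in the ideal-window sense of Lepski et al. [12] and Goldenshluger and Nemirovski [8]. The answer is a functional $\Pi_n(f,K)$ that measures the energy of the faint, isolated peaks of $f$. Every locally adaptive estimator pays this price, even one designed for that particular $f$. Nothing more has to be paid, in the sense that an arbitrary pilot estimator can be made locally adaptive at this price. The two bounds match up to an additive $1/n$ and constant factors in the risk, the local constant and the sample size.

The price is small for Hölder functions with jumps, but it can dominate for oscillatory perturbations. For example, bounded densities on the circle whose Fourier coefficients satisfy $\sum|k||c_k|\le L$ can be estimated at the rate $(\log n/n)^{3/4}$. The best rate for a locally adaptive estimator is exactly $n^{-2/3}/\log n$. We also exhibit perturbed Besov classes on which the global conclusion of [6] is attainable, but is incompatible with its local conclusion.

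The closest earlier result known to us is that of Cai et al. [5], who found a logarithmic conflict between global and pointwise minimaxity over a fixed Besov ball. Cai and Low [4] studied superefficiency and adaptation for losses between the two extremes. Gach et al. [7] obtained a window-type oracle inequality for densities. Here the conflict is evaluated density by density, and it can be polynomial. Our lower bounds use the two-point method of [2]. The main work is to show that these two-point obstructions are the only ones.

Section 2 defines the function spaces and the price, and Section 3 constructs the estimator. The results are stated in Section 4 and proved in Section 5.

## 2. Windows and function spaces

Fix integers $d,N\ge1$ and a number $A\ge4$. Functions on the torus $[0,1)^d$ are identified with periodic functions on $\mathbb R^d$, and $\|\cdot\|$ is the maximum norm on $\mathbb R^d$. Let $\mathcal D$ be the set of Borel densities with $0\le f\le A$ everywhere, and let
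$$\mathcal D_0=\{f\in\mathcal D:\ 2/A\le f\le A/2\}.$$
Positive constants $c,C$ may depend on $A,N,d$ and on the parameters of the function class under discussion. They never depend on $n$, or on the quantities $H$, $K$ and $\tau$ below. Throughout, $n$ is sufficiently large.

Cubes are closed, parallel to the axes, and of side at most $1/2$. Let $\mathcal P$ be the polynomials of degree less than $N$ in each variable. For a cube $V$, let $P_V$ be the orthogonal projection of $L^2(V)$ onto $\mathcal P$, and put $b_V(f)=\inf_{p\in\mathcal P}\sup_V|f-p|$. Expansion in Legendre polynomials gives, with $B=N^{2d}$,
$$\sup_V|P_Vg|\le \frac{B}{|V|}\int_V|g|,\qquad \sup_V|f-P_Vf|\le(1+B)\,b_V(f).\tag{1}$$

An estimator based on $n$ observations is called *$H$-locally adaptive* if
$$R_x(\hat f,f)\le H\Big(b_U(f)^2+\frac{\log n}{n|U|}\Big)\tag{2}$$
for all $f\in\mathcal D$, all $x$ and all cubes $U$ centered at $x$.

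For $d=1$, the local Hölder class of [6] is
$$\Lambda^s(M,x,\delta)=\{f:\ |f^{(s^*)}(y)-f^{(s^*)}(x)|\le M|y-x|^{s-s^*}\ \text{ for } |y-x|<\delta\},$$
where $s^*$ is the largest integer less than $s$. The local conclusion of [6] takes the form
$$\sup_x\ \sup_{f\in\Lambda^s(M,x,\delta)\cap\mathcal D}R_x(\hat f,f)\le C_0(\log n/n)^{2s/(2s+1)}.\tag{3}$$
By Taylor's formula, (2) with bounded $H$ implies (3) for all $0<s\le N$, with a single $C_0$.

We use two global classes. The Hölder-type ball $\mathcal H^\alpha(L)$ consists of the functions with $b_V(f)\le L|V|^{\alpha/d}$ for every cube $V$. The Fourier ball, a periodic version of the class of Barron [1], is
$$\mathcal F^\alpha(L)=\Big\{f\in\mathcal D\text{ continuous}:\ \sum_{k\in\mathbb Z^d}\|k\|^\alpha|c_k(f)|\le L\Big\}.$$

A *window* is a cube $W$ of side $2^{-j}$, $j\ge1$, with $|W|\ge n^{-1}\log n$. Its *orthants* are the $2^d$ cubes obtained by bisecting all its sides. Put
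$$\sigma_W=\kappa\Big(\frac{\log n}{n|W|}\Big)^{1/2},$$
where $\kappa=\kappa(A,N,d)\ge1$ is fixed in Lemma 1. For $K\ge1$ and a window $W$ centered at $x$, define
$$\Delta_W=|f(x)-P_Wf(x)|,\qquad t_W=\frac{\Delta_W}{K\sigma_W},$$
$$\eta_W=(|f-P_Wf|-3\sigma_W)_+1_W,\qquad \xi_W=n\|\eta_W\|_2^2 .$$
Call $W$ a *peak window* if $t_W\ge1$ and $\xi_W\le\log n$. On such a window $f(x)$ is far from the fitted polynomial, although $f$ has little energy outside a narrow band around that polynomial. The *price* of $f$ is
$$\Pi_n(f,K)=\int\pi(x)\,dx,\qquad \pi(x)=\max_W\ \Delta_W^2\min\{1,\ t_We^{-2A\xi_W}\}.\tag{4}$$
The maximum is over the peak windows centered at $x$, and is zero if there are none.

## 3. The estimator

### 3.1. Local fits and evidence

Let $\theta=1/(8AB)$, $m=n\lceil54A/\theta\rceil$ and $\lambda=2+\lceil54A/\theta\rceil$. Split a sample of size $\lambda n$ into three parts.

The first $n$ observations give an arbitrary pilot estimator $\tilde f$, truncated to $[0,A]$. The next $n$ give the usual unbiased estimate $\hat P_V$ of $P_Vf$, in which the coefficients in an orthonormal basis of $\mathcal P\subset L^2(V)$ are replaced by sample means. Denote the remaining observations by $Y_1,\dots,Y_m$.

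Write $S_a(z)=\operatorname{sign}(z)(|z|-a)_+$. For each window set
$$\varphi_W=S_{2\sigma_W}(\tilde f-\hat P_W)1_W,\qquad T_W=\theta\sum_{i=1}^m\Big(\varphi_W(Y_i)-\int\varphi_W\tilde f+\tfrac12\|\varphi_W\|_2^2\Big).$$
Thus $\varphi_W$ is the part of the pilot that protrudes from a band around the local fit. The statistic $T_W$ compares the empirical quadratic risks of $\tilde f-\varphi_W$ and $\tilde f$.

### 3.2. Successive clipping

For a window $W$ centered at $x$, let
$$I_W=\Big[\min_V\hat P_V(x)-\rho_W,\ \max_V\hat P_V(x)+\rho_W\Big],\qquad \rho_W=\sigma_W+K\sigma_W\max\{1,e^{T_W/2}\},\tag{5}$$
where $V$ runs over $W$ and its orthants. Start from $\tilde f(x)$ and project successively onto the intervals $I_W$, from the largest window centered at $x$ to the smallest. The result, truncated to $[0,A]$, is $\hat f_K(x)$.

**Remark.** Block thresholding either keeps or discards the detail in a block. In (5), the squared size of the detail that may be kept is proportional to the evidence $e^{T_W}$ in its favor. The intervals are related to those of [8,12]. The variable $e^{T_W}$ is a quadratic analogue of the split likelihood ratio of Wasserman et al. [14]. The principle of risking a loss proportional to such a variable appears in Grünwald [9].

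## 4. Local and global adaptivity

In this section $K_0=K_0(A,N,d)$ is a sufficiently large constant. The parameter $K\ge K_0$ may depend on $n$.

**Theorem 1.** *For every pilot $\tilde f$ and every $K\ge K_0$, the estimator $\hat f_K$, based on $\lambda n$ observations, is $CK^2$-locally adaptive. For every $f\in\mathcal D$,*
$$R(\hat f_K,f)\le C\big\{R(\tilde f,f)+\Pi_n(f,K)+n^{-1}\big\}.$$
*The constant $C$ depends only on $A,N,d$.*

The same functional is a lower bound, at each density and each point.

**Theorem 2.** *Let $K\ge K_0$, and let $\hat f$ be any $(K^2/640)$-locally adaptive estimator based on $n$ observations. Then $R_x(\hat f,f)\ge\pi(x)/32$ for all $f\in\mathcal D_0$ and all $x$. In particular,*
$$R(\hat f,f)\ge\Pi_n(f,K)/32 .$$

Let $R_n(\mathcal F)$ be the minimax global risk over a class $\mathcal F$. Let $R_n(\mathcal F,H)$ be the minimax risk among $H$-locally adaptive estimators, and put $\Pi_n(\mathcal F,K)=\sup_{f\in\mathcal F}\Pi_n(f,K)$. Theorem 2, and Theorem 1 with a nearly minimax pilot, give the following.

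**Corollary 1.** *For every nonempty $\mathcal F\subset\mathcal D_0$ and every $K\ge K_0$,*
$$R_n(\mathcal F,K^2/640)\ge c\{R_n(\mathcal F)+\Pi_n(\mathcal F,K)\},$$
$$R_{\lambda n}(\mathcal F,CK^2)\le C\{R_n(\mathcal F)+\Pi_n(\mathcal F,K)+n^{-1}\},$$
*with constants depending only on $A,N,d$.*

No convexity, symmetry or smoothness of $\mathcal F$ is needed. The class may be a single density, in which case $R_n(\mathcal F)=0$. Moreover, the construction of $\hat f_K$ does not refer to $\mathcal F$. An adaptive pilot therefore keeps its rate on every class where that rate dominates the price and $1/n$.

The next theorem bounds the price for smooth functions with jumps.

**Theorem 3.** *Let $0<\alpha\le N$, $K\ge K_0$ and $f\in\mathcal D\cap\mathcal H^\alpha(L)$. Then*
$$\Pi_n(f,K)\le C\,\frac{n^{-2\alpha/(2\alpha+d)}}{K^2\log n}.$$
*Suppose instead that $d=1$ and that $f\in\mathcal D$ is the sum of a member of $\mathcal H^\alpha(L)$ and a piecewise polynomial of degree less than $N$ with at most $\tau$ break points. Then the bound holds with the additional term $C\tau n^{-1}\log n$.*

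On a Hölder ball the price is thus below the minimax risk. A Fourier ball has a much smaller minimax risk but the same price, which leads to an exact trade-off.

**Theorem 4.** *Let $0<\alpha\le N$, $L>0$ and $\omega=d^2/\{(2\alpha+d)(2\alpha+2d)\}$. Then*
$$R_n(\mathcal F^\alpha(L))\le C(\log n/n)^{\,2\alpha/(2\alpha+d)+\omega}.\tag{6}$$
*There is a constant $H_0$ such that, uniformly for $H_0\le H\le n^\omega/(\log n)^2$,*
$$R_n(\mathcal F^\alpha(L),H)\asymp\frac{n^{-2\alpha/(2\alpha+d)}}{H\log n}.\tag{7}$$

Within this range, dividing the global risk by a factor requires multiplying the local constant by a factor of the same order. The polynomial loss persists under the weaker requirement (3).

**Theorem 5.** *Let $d=1$ and $L,M,\delta>0$.*

*(a) For $0<\alpha<s$ there are a density $f_*\in\mathcal F^\alpha(L)$, not depending on $n$, and a constant $\gamma$ with the following property. Every sequence of estimators satisfying (3) for this one $s$ has, for all large $n$,*
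$$R(\hat f,f_*)\ge n^{-2s/(2s+1)}(\log n)^{-\gamma}.$$

*(b) Let $0<\alpha<1$. If (3) holds with a single $C_0$ for all $s$ in a neighborhood of $\alpha$, then, with $c$ depending also on $C_0$,*
$$\sup_{f\in\mathcal F^\alpha(L)}R(\hat f,f)\ge c\,n^{-2\alpha/(2\alpha+1)}/\log n .$$

By Theorem 4 with $H=H_0$, the order in (b) is attained.

The perturbations in Theorem 1 of [6] have sparse wavelet coefficients. Consider their Fourier counterpart. Let $\mathcal V^{s,\alpha}$ consist of the densities $f=f_1+f_2\in\mathcal D$ on the circle with
$$\sum_{|k|>J}|c_k(f_1)|^2\le L^2J^{-2s}\quad(J\ge1),\qquad \sum_k|k|^\alpha|c_k(f_2)|\le L .$$
The first condition describes a periodic $B^s_{2,\infty}$ ball. When $\alpha\ge s$, the function $f_2$ satisfies it too, so only $\alpha<s$ gives a real extension.

**Corollary 2.** *Let $\max(0,s-1/2)<\alpha<s$. Then $R_n(\mathcal V^{s,\alpha})\le Cn^{-2s/(2s+1)}$. Every sequence of estimators satisfying (3) for some exponent in $(\alpha,s)$ misses this rate by a power of $n$, at a fixed member of $\mathcal V^{s,\alpha}$.*

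**Remark.** Theorem 5 uses the fact that $\Lambda^s(M,x,\delta)$, as defined in [6], restricts increments from the point $x$ only. We make no such claim when the local rate is required only for functions that are Hölder throughout a fixed neighborhood.

## 5. Proofs of theorems

### 5.1. Preliminaries

By equivalence of norms on $\mathcal P$, the Lipschitz constant of a polynomial on a cube satisfies
$$\operatorname{Lip}_V(p)\le C|V|^{-1/d}\sup_V|p|,\qquad p\in\mathcal P.\tag{8}$$
We also use a geometric fact. If the center of $W$ lies in a cube $W'$ with $|W'|\ge|W|$, then some orthant of $W$ lies in $W'$. To find it, move toward the center of $W'$ in each coordinate.

**Lemma 1.** *Let $G_x$ be the event that $\sup_V|\hat P_V-P_Vf|\le\sigma_W$ whenever $W$ is a window centered at $x$ and $V$ is $W$ or one of its orthants. If $\kappa$ is large enough, then $P_f(G_x^c)\le1/n$ for all $f\in\mathcal D$ and all $x$.*

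**Proof.** Each basis function on $V$ is bounded by $(B/|V|)^{1/2}\le C(n/\log n)^{1/2}$ and has variance at most $A$. By Bernstein's inequality, its sample mean has error at most $C(\log n/n)^{1/2}$ with probability at least $1-n^{-2}$. Only $O(\log n)$ coefficients are involved. ∎

**Lemma 2.** *If $v'$ is the projection of $v$ onto a closed interval $I$, then $|v'-y|\le\max\{|v-y|,\operatorname{dist}(y,I)\}$ for every real $y$.*

**Proof.** The point $v'$ lies between $v$ and the projection of $y$. ∎

The next lemma is the elementary case of the Besicovitch covering argument.

**Lemma 3.** *Any family of windows with centers in $[0,1)^d$ has a finite subfamily $\{W_i\}$ with two properties. No point of $\mathbb R^d$ lies in more than $2^d$ of the $W_i$. Each $W$ in the family has its center in some $W_i$ with $|W_i|\ge|W|$.*

**Proof.** Repeatedly select a largest window whose center is not yet covered. The selected centers are separated by at least half the smallest window side, so the process ends. The second property follows from the selection rule.

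Suppose two selected windows contain $y$ and have their centers in the same closed orthant of $\mathbb R^d$ with vertex $y$. Then the earlier window contains the center of the later one, which is impossible. ∎

**Lemma 4.** *Let $K\ge K_0$ and let $W$ be a peak window centered at $x$. Let $W'$ be a window with $x\in W'$, $|W'|\ge|W|$ and $\xi_{W'}\le\log n$. Then*
$$|P_{W'}f(x)-P_Wf(x)|\le\Delta_W/4,\qquad \eta_{W'}(x)\ge\Delta_W/2 .$$

**Proof.** Take an orthant $V\subset W'$ of $W$. On $V$, the polynomial $p=P_{W'}f-P_Wf$ satisfies $|p|\le6\sigma_W+\eta_W+\eta_{W'}$. Since $p=P_Vp$, (1) and the Cauchy–Schwarz inequality give
$$|p(x)|\le B(6+2^{1+d/2})\sigma_W.$$
This is at most $\Delta_W/4$ for large $K_0$. The second claim follows because $3\sigma_{W'}\le3\sigma_W\le\Delta_W/4$. ∎

**Lemma 5.** *If $n\int(f-g)^2/g\le z$, then $E_fZ\le e^{z/2}(E_gZ^2)^{1/2}$ for every nonnegative statistic $Z$ of $n$ observations. In particular, suppose $g\ge1/2$ and $2n\|f-g\|_2^2\le1$, and put $a=|f(x)-g(x)|$. Then $R_x(\hat f,g)\le a^2/16$ implies $R_x(\hat f,f)\ge a^2/4$.*

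**Proof.** The likelihood ratio has second moment at most $(1+z/n)^n\le e^z$ under $g$, so the first claim is the Cauchy–Schwarz inequality. For the second, it gives $E_f|\hat f(x)-g(x)|\le\sqrt e\,a/4<a/2$. ∎

Let $E^*$ and $P^*$ denote expectation and probability given the first two subsamples. Call a window $W$ *suspect* if
$$\|\eta_W\|_2\le6\|(\tilde f-f)1_W\|_2 .$$

**Lemma 6.** *Let $W$ be a window centered at $x$. On $G_x$ the following hold.*

*(i) If $\sup_W|f-P_Wf|\le\sigma_W$, then $E^*e^{T_W}\le1$.*

*(ii) If $W$ is not suspect, then $E^*e^{-T_W}\le e^{-6A\xi_W}$.*

**Proof.** Drop the subscript $W$. On $G_x$ we have $|\varphi|\le|\tilde f-Pf|\le2AB$ on $W$, so $|\theta\varphi|\le1$. The inequalities $e^z\le1+z+z^2$ for $|z|\le1$ and $\theta A\le1/8$ give
$$E^*e^{\pm(T-E^*T)}\le\exp(\theta m\|\varphi\|_2^2/8).\tag{9}$$
Also,
$$E^*T=\theta m\Big(\int\varphi(f-\tilde f)+\tfrac12\|\varphi\|_2^2\Big).$$

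In case (i), $\int\varphi(f-\hat P)\le2\sigma\|\varphi\|_1$. By the definition of soft thresholding,
$$\int\varphi(\tilde f-\hat P)=\|\varphi\|_2^2+2\sigma\|\varphi\|_1.$$
Hence $E^*T\le-\theta m\|\varphi\|_2^2/2$, and (9) proves (i).

In case (ii), $\eta\le|\varphi|+|\tilde f-f|1_W$. Therefore
$$\|\varphi\|_2\ge\tfrac56\|\eta\|_2\ge5\|(\tilde f-f)1_W\|_2,$$
and so $E^*T\ge\frac3{10}\theta m\|\varphi\|_2^2$. Since $(\frac3{10}-\frac18)\frac{25}{36}>\frac19$, (9) gives
$$E^*e^{-T}\le\exp(-\theta m\|\eta\|_2^2/9)\le e^{-6A\xi}.\qquad∎$$

### 5.2. Proof of Theorem 1

The event $G_x^c$ contributes at most $A^2/n$ to the risk at $x$. On $G_x$, for a window $W$ centered at $x$ and $V$ equal to $W$ or any of its orthants,
$$\operatorname{dist}(f(x),I_W)\le\big(|f(x)-P_Vf(x)|-K\sigma_W\max\{1,e^{T_W/2}\}\big)_+ .\tag{10}$$

#### 5.2.1. Bound on the local risk

Let $U$ be a cube centered at $x$, and put $u=b_U(f)+(\log n/(n|U|))^{1/2}$. Let $W$ be the largest window centered at $x$ with $\sigma_W\ge(1+B)\kappa u$. If there is none, then $u\ge c$, and the trivial bound $A^2$ on the risk suffices.

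Otherwise $W\subset U$ and $\sigma_W\le Cu$. By (1), $\sup_V|f-P_Vf|\le\sigma_W$ for every cube $V\subset W$. On $G_x$, every point of $I_W$ is therefore within $2\sigma_W+\rho_W$ of $f(x)$. By (10), the intervals of all smaller windows contain $f(x)$, so later projections cannot increase the error. Lemma 6(i) now gives
$$R_x(\hat f_K,f)\le CK^2\sigma_W^2+A^2/n\le CK^2u^2 .$$
Since $n^{-1}\log n\le\lambda\cdot(\lambda n)^{-1}\log(\lambda n)$, this is (2) for the sample size $\lambda n$.

#### 5.2.2. Bound on the suspect windows

Condition on the pilot. By Lemma 2,
$$(\hat f_K(x)-f(x))^2\le(\tilde f(x)-f(x))^2+L_1(x)+L_2(x).\tag{11}$$
Here $L_1(x)$ is the maximum of $\operatorname{dist}(f(x),I_W)^2$ over suspect windows centered at $x$, and $L_2(x)$ is the maximum over the other windows centered at $x$.

Apply Lemma 3 to the suspect windows. If $W$ is suspect and centered at $x$, one of its orthants $V$ lies in some $W_i$ with $\sigma_{W_i}\le\sigma_W$. Write
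$$f-P_Vf=(f-P_{W_i}f)-P_V(f-P_{W_i}f).$$
Then (1) gives
$$|f(x)-P_Vf(x)|\le3(1+B)\sigma_W+\eta_{W_i}(x)+B\,\mathcal M\eta_{W_i}(x),$$
where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator over cubes in $\mathbb R^d$. Take $K_0\ge3(1+B)$. By (10),
$$L_1(x)1_{G_x}\le\sum_i\big(\eta_{W_i}(x)+B\,\mathcal M\eta_{W_i}(x)\big)^2 .$$
The maximal theorem [13] states that $\|\mathcal Mg\|_2\le C\|g\|_2$ on $\mathbb R^d$. Since the $W_i$ are suspect and have bounded overlap,
$$\int L_1(x)1_{G_x}\,dx\le C\sum_i\|\eta_{W_i}\|_2^2\le C\sum_i\int_{W_i}(\tilde f-f)^2\le C\|\tilde f-f\|_2^2 .\tag{12}$$

#### 5.2.3. Bound on the remaining windows

Work on $G_x$, and let $W$ be a window centered at $x$ that is not suspect. By (10) with $V=W$, the distance from $f(x)$ to $I_W$ is at most $\Delta_W$. It vanishes unless $t_W>1$ and $e^{T_W}<t_W^2$. Markov's inequality and Lemma 6(ii) give
$$P^*(f(x)\notin I_W)\le t_W^2e^{-6A\xi_W}=t_W^{-1}\big(t_We^{-2A\xi_W}\big)^3 .\tag{13}$$
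We have $\Delta_W\le C$ and $t_W\le C\sqrt n$. The $O(\log n)$ windows with $\xi_W>\log n$ therefore contribute at most $C/n$ to $E^*L_2(x)$.

Only peak windows remain. If there are any, let $W_0$ be the smallest peak window centered at $x$, and put $a=\Delta_{W_0}$. By Lemma 4, every peak window centered at $x$ has $a/2\le\Delta_W\le3a/2$. Summing over these windows,
$$\sum_Wt_W^{-1}\le\frac{2K}{a}\sum_W\sigma_W\le\frac{2}{1-2^{-1/2}}<7 .$$
Let $q$ be the maximum of $\min\{1,t_We^{-2A\xi_W}\}$ over the same windows, so that $\pi(x)\ge a^2q/4$. The conditional probability that $f(x)\notin I_W$ for some peak window that is not suspect is at most $7q$. This follows from (13) if $q<1$, and is trivial if $q=1$. Hence
$$E^*L_2(x)\le\tfrac94a^2\cdot7q+C/n\le63\pi(x)+C/n .$$
Combining this with (11) and (12), and averaging over the pilot, proves the theorem. ∎

### 5.3. Proof of Theorem 2

Fix $f\in\mathcal D_0$ and a peak window $W$ centered at $x$, and drop the subscript $W$. Then
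$$\sigma\le(1+B)A/K_0,\qquad \|\eta\|_2^2\le n^{-1}\log n\le\sigma^2|W|.\tag{14}$$

We first show that $3/(2A)\le Pf\le3A/4$ on $W$. Suppose this fails at some point. Since $|Pf|\le AB$, (8) shows that $Pf$ is at distance at least $1/(4A)$ from $[2/A,A/2]$ on a subset of $W$ of measure at least $c|W|$. Then
$$\|\eta\|_2^2\ge c|W|\big(1/(4A)-3\sigma\big)_+^2,$$
which contradicts (14) when $K_0$ is large.

Now remove the peak by setting
$$v=S_{3\sigma}(f-Pf)1_W,\qquad \mu=\int v,\qquad g=f-v+\mu .$$
We have $|v|=\eta$ and $|\mu|\le\|\eta\|_2\le\sigma$. On $W$, the function $f-v$ lies between $f$ and $Pf$. For large $K_0$ we have $\sigma\le1/(2A)$, so $g$ is a density with $1/A\le g\le A$. Moreover,
$$b_W(g)\le3\sigma,\qquad |f(x)-g(x)|\ge\Delta-4\sigma\ge\Delta/2,\qquad \|f-g\|_2^2\le\xi/n .$$
The last inequality shows that Lemma 5 applies in both directions with $z=A\xi$.

Let $\mathcal E=\{|\hat f(x)-f(x)|\ge\Delta/4\}$. Outside $\mathcal E$ we have $|\hat f(x)-g(x)|\ge\Delta/4$. By (2), $R_x(\hat f,g)\le10\sigma^2K^2/640$, and therefore
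$$P_g(\mathcal E^c)\le1/(4t^2)\le1/4 .$$
If $t\ge e^{A\xi}$, Lemma 5 gives $P_f(\mathcal E^c)\le e^{A\xi/2}/(2t)\le1/2$. If $t<e^{A\xi}$, the lemma in the other direction gives
$$P_f(\mathcal E)\ge e^{-A\xi}P_g(\mathcal E)^2\ge\tfrac12e^{-A\xi}\ge\tfrac12te^{-2A\xi}.$$
In both cases
$$R_x(\hat f,f)\ge\frac{\Delta^2}{16}P_f(\mathcal E)\ge\frac{\Delta^2}{32}\min\{1,te^{-2A\xi}\}.$$
Maximizing over $W$ completes the proof. ∎

### 5.4. Proof of Theorem 3

#### 5.4.1. The energy of a peak

Let $f\in\mathcal H^\alpha(L)$ and let $W$ be a peak window centered at $x$. Let $V$ be the cube centered at $x$ with $(1+B)L|V|^{\alpha/d}=\Delta_W/8$. Since $\Delta_W\le(1+B)L|W|^{\alpha/d}$, we have $V\subset W$.

On $V$, the polynomial $p=P_Vf-P_Wf$ is within $\Delta_W/8$ of $f-P_Wf$. In particular $|p(x)|\ge7\Delta_W/8$. By (8), $|p|\ge7\Delta_W/16$ on a subset of $V$ of measure at least $c|V|$. On that subset $\eta_W\ge\Delta_W/8$, provided $K_0\ge16$. Hence
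$$\xi_W\ge c\,n\Delta_W^{2+d/\alpha}.\tag{15}$$

#### 5.4.2. Summation over windows

Put $\varepsilon=n^{-\alpha/(2\alpha+d)}$. Let $W(x,j)$ be the window of side $2^{-j}$ centered at $x$, let $\sigma_j=\sigma_{W(x,j)}$, and put $z_j=K\sigma_j/\varepsilon$. For an integer $\nu\ge1$, let $E_{j\nu}$ be the set of $x$ for which $W=W(x,j)$ is a peak window with $\nu-1\le\xi_W<\nu$.

On $E_{j\nu}$, (15) gives $\Delta_W\le C\nu\varepsilon$, so $1\le t_W\le C\nu/z_j$. Using also $t_W\le t_W^3$, we obtain
$$t_W\le C\nu^3\min(z_j^{-1},z_j^{-3}).$$

Partition the torus into cells of side $2^{-j-1}$. Their number is
$$2^{(j+1)d}\le \frac{Cn\varepsilon^2z_j^2}{K^2\log n}.$$
If a cell $\Gamma$ contains a point $x'\in E_{j\nu}$, then $\Gamma\subset W'=W(x',j)$. By Lemma 4,
$$\int_{\Gamma\cap E_{j\nu}}\Delta_{W(x,j)}^2\,dx\le4\|\eta_{W'}\|_2^2\le4\nu/n .$$
Replacing the maximum in (4) by a sum now gives
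$$\Pi_n(f,K)\le\frac{C\varepsilon^2}{K^2\log n}\sum_j\min(z_j,z_j^{-1})\sum_{\nu\ge1}\nu^4e^{-2A(\nu-1)} .$$
The $z_j$ form a geometric sequence with ratio $2^{d/2}$, so both sums are bounded. This proves the first assertion.

#### 5.4.3. Break points

In the second assertion, the preceding argument applies unchanged to the peak windows that contain no break point. Apply Lemma 3 to the other peak windows. Each selected $W_i$ contains a break point, so there are at most $C\tau$ of them. By Lemma 4, the contribution of this second family to (4) is at most
$$4\sum_i\|\eta_{W_i}\|_2^2\le C\tau n^{-1}\log n.\qquad∎$$

### 5.5. Proof of Theorem 4

#### 5.5.1. The pilot

Let $\hat c_k$ be the empirical Fourier coefficients. By Hoeffding's inequality, there is $\beta=C(\log n/n)^{1/2}$ such that, with probability at least $1-1/n$, we have $|\hat c_k-c_k|\le\beta$ for all $\|k\|\le n^{1/\alpha}$.

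Fix $1\le J\le n^{1/\alpha}$. Keep $\hat c_k$ if $\|k\|\le J$, or if $J<\|k\|\le n^{1/\alpha}$ and $|\hat c_k|>2\beta$. Truncate the resulting series to $[0,A]$. On the above event, each thresholded coefficient has error at most $3\min(|c_k|,\beta)$. Therefore
$$R(\tilde f,f)\le \frac{CJ^d}{n}+9\sum_{\|k\|>J}\min(|c_k|^2,\beta^2)+\sum_{\|k\|>n^{1/\alpha}}|c_k|^2 .\tag{16}$$
If $\sum\|k\|^\alpha|c_k|\le L$, the last sum is at most $L^2n^{-2}$. Splitting at $\|k\|=\beta^{-1/(\alpha+d)}$, and bounding the terms beyond it by $\beta|c_k|$, gives
$$\sum_k\min(|c_k|^2,\beta^2)\le C\beta^{(2\alpha+d)/(\alpha+d)}.\tag{17}$$
Since $(2\alpha+d)/(2\alpha+2d)=2\alpha/(2\alpha+d)+\omega$, the choice $J=1$ proves (6).

#### 5.5.2. The upper bound

On a cube of side $r$, the real and imaginary parts of $e^{2\pi ik\cdot y}$ can be approximated from $\mathcal P$, by a Taylor polynomial or by zero, with error at most
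$$C\min\{1,(r\|k\|)^N\}\le C(r\|k\|)^\alpha.$$
Hence $\mathcal F^\alpha(L)\subset\mathcal H^\alpha(CL)$.

Apply Theorems 1 and 3 with $\lfloor n/\lambda\rfloor$ in place of $n$ and $K=c\sqrt H$. This is at least $K_0$ when $H_0$ is large. For $H\le n^\omega/(\log n)^2$, both the pilot risk (6) and $1/n$ are at most a constant times the right side of (7). The upper bound follows.

#### 5.5.3. The lower bound

Fix a smooth function $w$ supported in $[-1,1]$, with $|w|\le1$, $\int w=0$ and $w=1$ on $[-1/4,1/4]$. For constants $c_0$ and $Q$ to be chosen, set
$$\ell=(QH\log n)^{1/d},\qquad r^{-1}=\lceil n^{1/(2\alpha+d)}/\ell\rceil,\qquad h=r/\ell,\qquad a=c_0h^\alpha .$$
Since $\omega<d/(2\alpha+d)$, we have $r\to0$ uniformly in $H$. For large $n$ it follows that $1/2\le nh^{2\alpha+d}\le1$. Define
$$f(y)=1+a\sum_{z\in r\mathbb Z^d}\ \prod_{l=1}^dw\Big(\frac{y_l-z_l}{h}\Big).\tag{18}$$
The Fourier coefficients of $f-1$ vanish except at $k=q/r$ with $q\in\mathbb Z^d$. There they have modulus $a\ell^{-d}\prod_l|\hat w(q_l/\ell)|$, where $\hat w$ is the Fourier transform of $w$. The rapid decay of $\hat w$ gives
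$$\sum_k\|k\|^\alpha|c_k|\le Cah^{-\alpha}=Cc_0.$$
Choose $c_0$ so small that $f\in\mathcal F^\alpha(L)$ and $2^{d+1}c_0^2\le1$.

Let $\|x-z\|\le h/4$ for a lattice point $z$, and let $g$ be $f$ with the bump at $z$ removed. Then $g\in\mathcal D$, $g\ge1/2$, $f(x)-g(x)=a$ and $2n\|f-g\|_2^2\le1$. Also $g=1$ on the cube of side $r$ centered at $x$. By (2),
$$R_x(\hat f,g)\le\frac{H\log n}{nr^d}=\frac1{Qnh^d}\le\frac{2a^2}{Qc_0^2}.$$
With $Q=32/c_0^2$, Lemma 5 gives $R_x(\hat f,f)\ge a^2/4$. The points $x$ in question have total measure $(2\ell)^{-d}$. Hence
$$R(\hat f,f)\ge \frac{c\,a^2}{H\log n},$$
which is the lower bound in (7). ∎

### 5.6. Proof of Theorem 5 and Corollary 2

#### 5.6.1. Construction of $f_*$

Let $\zeta=s-s^*$ and $b=(s+2)/\zeta$. For $i\ge i_0$, with $i_0$ large, put
$$r_i=2^{-i},\qquad h_i=i^{-b}r_i,\qquad a_i=i^{s+1}h_i^s .$$
Let $Z_i$ be the set of multiples of $r_i$ in the middle third of $[1/(i+1),1/i]$, so that $|Z_i|\asymp2^i/i^2$. Define
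$$f_*(y)=1+\sum_{i\ge i_0}a_i\sum_{z\in Z_i}w\big((y-z)/h_i\big).$$
For large $i_0$, a bump of level $i$ is at distance at least $r_i/2$ from every other bump, and $|f_*-1|\le1/2$. The derivative of order $s^*$ of such a bump is bounded by
$$Ca_ih_i^{-s^*}=Cr_i^{\zeta}/i\le M(r_i/2)^{\zeta}.\tag{19}$$
In particular, the series may be differentiated $s^*$ times term by term.

The $k$th Fourier coefficient of level $i$ has modulus $a_ih_i|\hat w(h_ik)|D_i(k)$, where $D_i(k)=|\sum_{z\in Z_i}e^{-2\pi\sqrt{-1}\,kz}|$. The function $D_i$ has period $2^i$. It is the modulus of a geometric sum, so $D_i(k)\le2^i/\max(1,|k|)$ for $|k|\le2^{i-1}$. Its sum over a period is therefore at most $Ci2^i$. Also,
$$|k|^\alpha|\hat w(h_ik)|\le Ch_i^{-\alpha}(1+h_i|k|)^{-2}.$$
Summing period by period and using $2^ih_i\le1$, we find that level $i$ contributes at most
$$Cia_ih_i^{-\alpha}=Ci^{s+2}h_i^{s-\alpha}$$
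to $\sum|k|^\alpha|c_k(f_*)|$. These bounds are summable in $i$, so $f_*\in\mathcal F^\alpha(L)$ for large $i_0$.

#### 5.6.2. Proof of (a)

Given $n$, let $i$ be the first index with $4na_i^2h_i\le1$. Then $i\asymp\log n$ and $na_i^2h_i\asymp1$, which gives
$$a_i^2\asymp(\log n)^{2/(2s+1)}(\log n/n)^{2s/(2s+1)}.\tag{20}$$

Let $|x-z|\le h_i/4$ with $z\in Z_i$, and let $g$ be $f_*$ with the bump at $z$ removed. Then $g=1$ near $x$. Any point $y$ in a remaining bump, of level $i'$ say, satisfies $|y-x|\ge r_{i'}/2$. By (19), $g\in\Lambda^s(M,x,\delta)$.

By (3) and (20), $R_x(\hat f,g)\le a_i^2/16$ for large $n$. Lemma 5 gives $R_x(\hat f,f_*)\ge a_i^2/4$. Integrating over these points $x$,
$$R(\hat f,f_*)\ge|Z_i|h_ia_i^2/8\ge c\,i^{-b-2}a_i^2 .$$
By (20), this proves (a) with $\gamma=b+2$.

#### 5.6.3. Proof of (b)

Use (18) with $d=1$ and $H=1$, and take $x$ and $g$ as in Section 5.5.3. Define $s_n$ by $a=M(r/2)^{s_n}$. Then $s_n\to\alpha<1$. We have $g(y)=g(x)=1$ for $|y-x|\le r/2$, and $|g-1|\le a$ everywhere. Hence $g\in\Lambda^{s_n}(M,x,\delta)$.

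From $na^2r\ge\frac12c_0^2Q\log n$ and $r=2(a/M)^{1/s_n}$ we get
$$a^2\ge(cQ\log n/n)^{2s_n/(2s_n+1)},$$
with $c$ independent of $Q$. For a sufficiently large constant $Q$, (3) therefore gives $R_x(\hat f,g)\le a^2/16$. Lemma 5 and integration over $x$ give $R(\hat f,f)\ge ca^2/\log n$. ∎

#### 5.6.4. Proof of Corollary 2

Use (16) with $J=n^{1/(2s+1)}$. The last sum in (16) is $O(n^{-2})$, and
$$\min(|c_k(f)|^2,\beta^2)\le2|c_k(f_1)|^2+2\min(|c_k(f_2)|^2,\beta^2).$$
By (17), the risk is at most
$$Cn^{-2s/(2s+1)}+C(\log n/n)^{(2\alpha+1)/(2\alpha+2)}.$$
The second term is of smaller order because $\alpha>s-1/2$. This proves the first assertion.

Finally, $\mathcal F^\alpha(L)\subset\mathcal V^{s,\alpha}$. The second assertion follows from Theorem 5(a), applied with the given exponent in $(\alpha,s)$. ∎
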